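\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\pen}{\operatorname{pen}}
\newtheorem{ass}{Assumption}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\title{\sc Exact adaptive rates for density deconvolution with Meyer wavelets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the exact order of the minimax quadratic risk for density deconvolution with ordinary smooth noise, over every Besov ball $B^s_{p,q}$ with $1\le p,q\le\infty$ that is compact in $L^2([0,1])$. Neither the unknown density nor the density of the observations is assumed to be bounded. We threshold Meyer wavelet coefficients by comparing them with a pure-noise copy built from the data. The estimator satisfies an oracle inequality for every square integrable density, and attains all the minimax rates with no loss for adaptation. The lower bounds hold for a class of errors containing the Laplace and Gamma laws. The rates depart from those of the white noise model in two ways. For a degree of ill-posedness $\nu<1/2$ they can be slower by a power of $n$. For $\nu\ge1/2$ and $s<1/p$, positivity of the density removes the logarithmic factor of the sparse case.
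\end{abstract}

\section{Introduction}

In density deconvolution one observes independent copies of $Y=X+\epsilon$, where $X$ has an unknown density $f$ and $\epsilon$ is an independent error with a known law $h$. The error is ordinary smooth of degree $\nu$ if its Fourier transform decays like $|\ell|^{-\nu}$. Meyer wavelets suit this problem because they are band-limited, see \cite{PV,FK}, and \cite{JKPR} for white noise.

Bigot \cite{Bigot} thresholded the empirical Meyer coefficients at a level depending on their estimated variance. His main result (Theorem 3.2 there) compares the quadratic risk with
\[
\sum_{j\le j_1}\sum_k\min\big(\beta_{j,k}^2,\log(n)\sigma_{j,k}^2\big)+\sum_{j>j_1}\sum_k\beta_{j,k}^2 ,
\]
where the $\beta_{j,k}$ are the coefficients of $f$ and the $\sigma_{j,k}^2$ are the variances of their estimators. It requires a bounded $f$, a tail condition on $h$, and a cut-off $2^{j_1}$ of order at most $n^{1/(2\nu+2)}$ up to logarithms. It yields the minimax rate up to a logarithm over balls of $B^s_{p,q}$ with $s>1/2+1/p$ and $p,q\le2$.

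Adaptation without logarithmic loss is known for homogeneous classes such as Sobolev balls \cite{PV,CRT,Reb}. For inhomogeneous classes, the most general results we know are those of Lepski and Willer \cite{LW17,LW}, who treat anisotropic classes on $\RR^d$ and general integral losses. Their adaptive rates are powers of $\log(n)/n$, and they assume that $Y$ has a bounded density. In the direct case $\epsilon=0$, oracle inequalities for unbounded densities are given in \cite{RRT,Birge}, and Sart \cite{Sart} obtained minimax or near-minimax bounds for Besov classes of such densities. For inverse problems with Gaussian noise, Johnstone and Paul \cite{JP} obtained exact adaptive rates in the dense, sparse and critical cases.

Our first contribution is an oracle inequality that contains Bigot's and holds for every density in $L^2$. It needs no tail condition and covers all levels with $2^j\le n^2$. It also compares the estimator with a second oracle, which pays no logarithm for each retained coefficient.

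The second contribution is the exact order of the minimax risk for all $s>(1/p-1/2)_+$, boundary cases included, attained by one estimator. When $p<2$ and $s+\nu\le1/p$, the density of $Y$ can be unbounded, and rates appear that have no counterpart in white noise.

The third contribution is a transition at $\nu=1/2$. Consider the sparse case with $s<1/p<s+\nu$. The usual logarithmic factor is necessary if $\nu<1/2$, but it can be removed, adaptively, if $\nu\ge1/2$. The reason is that a large coefficient of a nonnegative function requires mass nearby, and this mass can be located at coarser scales. That positivity can help in inverse problems is an old observation, see \cite{DJHS}.

Section \ref{sec:wav} defines the estimator. Section \ref{sec:oracle} gives the oracle inequality, and Section \ref{sec:minimax} the upper and lower bounds. All proofs are in the Appendix. The study is theoretical: the tuning constant is only required to be large enough, and we do not calibrate it by simulation.

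\section{Density estimation with Meyer wavelets}\label{sec:wav}

The density $f$ is supported in $[0,1]$ and square integrable. We observe $Y_i=X_i+\epsilon_i$, $i=1,\dots,3n$, and split the data into three subsamples of size $n\ge5$. Writing the sample size as $3n$ only affects constants. We put $L=\log n$ and define $J$ by $2^J\le n^2<2^{J+1}$. The norm of $L^2$ or $\ell^2$ is written $\|\cdot\|$.

\subsection{The periodized Meyer basis}

Let $\psi_{j,k}$, $j\ge0$, $k\in\Lambda_j=\{0,\dots,2^j-1\}$, be the periodizations of a Meyer wavelet in the Schwartz class \cite{Meyer}. With the constant function they form an orthonormal basis of $L^2([0,1])$, so that
\[
f=1+\sum_{j\ge0}\sum_{k\in\Lambda_j}\beta_{j,k}\psi_{j,k}.
\]
Each $\psi_{j,k}$ is a real trigonometric polynomial with frequencies $2^j/3\le|\ell|\le2^{j+2}/3$. We write $\beta_j=(\beta_{j,k})_k$, and similarly for other arrays.

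\subsection{Empirical coefficients}

Let $h_\ell=\EE e^{-2\pi i\ell\epsilon}$. The following condition is in force throughout. Direct estimation corresponds to $\epsilon=0$ and $\nu=0$.

\begin{ass}\label{ass:os}
There are $\nu\ge0$ and $C_{\min},C_{\max}>0$ such that
$C_{\min}(1+|\ell|)^{-\nu}\le|h_\ell|\le C_{\max}(1+|\ell|)^{-\nu}$ for all $\ell\in\ZZ$.
\end{ass}

For a real trigonometric polynomial $w(x)=\sum_\ell w_\ell e^{2\pi i\ell x}$, put $\tilde w(y)=\sum_\ell w_\ell e^{2\pi i\ell y}/\overline{h_\ell}$. This function is real and $\EE\tilde w(Y)=\int wf$. Let $\hat\beta_{j,k}$, $\hat\beta'_{j,k}$, $\hat\beta''_{j,k}$ be the averages of $\tilde\psi_{j,k}(Y_i)$ over the three subsamples, and set
\[
\xi_{j,k}=\hat\beta_{j,k}-\beta_{j,k},\qquad
\zeta_{j,k}=\hat\beta_{j,k}-\hat\beta'_{j,k},\qquad
\sigma^2_{j,k}=\EE\xi_{j,k}^2,\qquad
V_{j,k}=\frac1n\EE\tilde\psi_{j,k}(Y)^2 .
\]
The vector $\zeta_j$ is an observable substitute for the noise $\xi_j$. With $I_{j,k}=[k2^{-j},(k+1)2^{-j})$, define
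\[
\eta_j^2=27\cdot2^j\max_{|\ell|\le2^{j+1}}|h_\ell|^{-2},\qquad
\omega_j=\frac{\eta_j^2}{n^2}\asymp\frac{2^{j(2\nu+1)}}{n^2},\qquad
Q_j=n\max_k\PP(Y\bmod1\in I_{j,k}).
\]
From the third subsample we compute
\[
\hat V_{j,k}=\frac1{n^2}\sum_i\tilde\psi_{j,k}(Y_i)^2,\qquad
\hat Q_j=L+\max_k\#\{i:Y_i\bmod1\in I_{j,k}\}.
\]

\subsection{Locating the peaks}\label{sec:peaks}

The third subsample also provides sets $\cA_j\subset\Lambda_j$ of positions where $f$ may have a high peak. Let $\Gamma$ be a tuning constant and
\[
H_j=\begin{cases}2^j/n&\text{if }\nu<1/2,\\ 2^{j(\nu+1/2)}/\sqrt n&\text{if }\nu\ge1/2.\end{cases}
\]
If $H_j<L^3$ we take $\cA_j=\emptyset$. Otherwise we put $K_j=\Gamma(1+L/\log H_j)$ and proceed as follows.

If $\nu<1/2$, then $\cA_j=\{k:|\hat\beta''_{j,k}|\ge K_j\sqrt{\omega_j}\}$.

If $\nu\ge1/2$, let $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$ and $\varphi(x)=\operatorname{sinc}^2x+\operatorname{sinc}^2(x-1/2)$. Define the trigonometric polynomials
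\[
\varphi_l(x)=\sum_{i\in\ZZ}\varphi\big(2^l(x+i)\big),\qquad
\Phi_{j,k,d}(x)=\frac1d\sum_{l=j-d+1}^{j}\varphi_l(x-k2^{-j}),\quad 1\le d\le j+1 .
\]
The number $M_{j,k,d}=\int\Phi_{j,k,d}f$ measures the mass near $k2^{-j}$, averaged over $d$ scales. Let $\hat M_{j,k,d}$ be the average of $\tilde\Phi_{j,k,d}(Y_i)$ over the third subsample. Then
\[
\cA_j=\Big\{k:\ \min_{1\le d\le j+1}\hat M_{j,k,d}\ge K_j\big(2^{-j}\omega_j\hat Q_j\big)^{1/2}\Big\}.
\]

\subsection{Thresholding of the empirical coefficients}

For $x\in\RR^{\Lambda_j}$, let $x_S$ be its restriction to $S$, and let
$\|x\|_{m,\cA}=\max\{\|x_S\|:S\subset\cA,\ |S|\le m\}$.
Put $\pen_j(\emptyset)=0$. For $S\ne\emptyset$, let $\pen_j(S)$ be the smallest of
\begin{equation}\label{eq:pen}
\Gamma L\sum_{k\in S}(\hat V_{j,k}+L\omega_j),\qquad
\Gamma\big(\|\zeta_j\|^2_{|S|,\Lambda_j}+L\omega_j\hat Q_j\big),\qquad
\Gamma\|\zeta_j\|^2_{|S|,\cA_j},
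\end{equation}
where the third quantity is allowed only if $S\subset\cA_j$. The estimator is
\begin{equation}\label{eq:est}
\hat f_n=1+\sum_{j=0}^J\sum_{k\in\hat S_j}\hat\beta_{j,k}\psi_{j,k},\qquad
\hat S_j\in\arg\min_{S\subset\Lambda_j}\Big\{\sum_{k\notin S}\hat\beta_{j,k}^2+\pen_j(S)\Big\}.
\end{equation}
For each of the three penalties, the minimizer is found by hard thresholding or by sorting. One then keeps the best of the three.

The first penalty gives thresholds of the type used in \cite{JL,Bigot,RRT}. Penalized selection of wavelet coefficients goes back to \cite{BM}, and is done level by level in \cite{JP}. Estimating a penalty by symmetrization is due to \cite{Kol,BBL}; see \cite{Ler} for resampling in density estimation and \cite{LN} for sup-norm deconvolution.

\section{Oracle inequalities}\label{sec:oracle}

For a fixed set $\cA\subset\Lambda_j$, let $\cE_j(m,\cA)=\EE\|\xi_j\|^2_{m,\cA}$ be the expected sum of the $m$ largest squared errors in $\cA$. The two ideal risks at level $j$ are
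\[
U_j=\sum_k\min\big(\beta_{j,k}^2,\ LV_{j,k}+L^2\omega_j\big),\qquad
R_j(\cA)=\min_{S\subset\cA}\Big\{\sum_{k\notin S}\beta_{j,k}^2+\cE_j(|S|,\cA)\Big\}.
\]
The second one charges only the actual size of the noise. For instance, $\cE_j(2^j,\Lambda_j)=\sum_k\sigma_{j,k}^2$.

\begin{theo}\label{th:oracle}
Suppose that Assumption \ref{ass:os} holds and that $\Gamma\ge\Gamma_0$, where $\Gamma_0$ depends only on $\nu,C_{\min},C_{\max}$. Then, for every density $f\in L^2([0,1])$,
\begin{align}
\EE\|\hat f_n-f\|^2\le{}&C\sum_{j=0}^J\min\Big\{U_j,\ R_j(\Lambda_j)+L\omega_j(Q_j+L),\ \EE R_j(\cA_j)\Big\}+\sum_{j>J}\|\beta_j\|^2\nonumber\\
&+C\sum_{j=0}^J\omega_j(Q_j+1)\,\PP(\cA_j\ne\emptyset)+\frac Cn,\label{eq:oracle}
\end{align}
where $C$ depends only on $\Gamma,\nu,C_{\min},C_{\max}$. The same holds for any other sets $\cA_j$ computed from the third subsample.
\end{theo}

\begin{coro}\label{cor}
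Take either $\cA_j=\emptyset$ and any density $f\in L^2$, or the sets of Section \ref{sec:peaks} and any density with $\|f\|_\infty\le\log n$. Then the last sum in \eqref{eq:oracle} can be dropped. In particular, simultaneously for all $j_1\le J$,
\[
\EE\|\hat f_n-f\|^2\le C\Big[\sum_{j\le j_1}\sum_k\min(\beta_{j,k}^2,L\sigma_{j,k}^2)+\sum_{j>j_1}\|\beta_j\|^2
+\frac Ln\sum_{j\le j_1}\|\beta_j\|^2+\frac{L^22^{j_1(2\nu+2)}}{n^2}+\frac1n\Big].
\]
\end{coro}

For the values of $j_1$ allowed in \cite{Bigot}, this is the inequality proved there, without the factor $\|f\|_\infty$ and without the tail condition. That paper keeps all coefficients below a coarse level. One may do the same here, and those levels then contribute their variance, since our proof works level by level.

\section{Asymptotic properties and minimax optimality}\label{sec:minimax}

For $1\le p,q\le\infty$ and $A>0$, let $D^s_{p,q}(A)$ be the set of densities on $[0,1]$ such that
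\[
|f|_{s,p,q}:=\big\|\big(2^{j(s+1/2-1/p)}\|\beta_j\|_p\big)_{j\ge0}\big\|_q\le A .
\]
Put $\delta=(1/p-1/2)_+$, assume that $s^*=s-\delta>0$, and define
\[
\kappa=s^*+\nu+\frac12,\qquad
\rho_D=\frac{2s}{2s+2\nu+1},\qquad
\rho_S=\frac{2s^*}{\max(2s^*+2\nu,\ \kappa)},\qquad
\rho=\min(\rho_D,\rho_S).
\]
For $p\le2$, the condition $\kappa>1$ means $s+\nu>1/p$. The problem is called dense if $\rho_D<\rho_S$, critical if $\rho_D=\rho_S$, and sparse if $\rho_D>\rho_S$. It is always dense when $p\ge2$. The rate is
\[
\Psi_n=n^{-\rho}(\log n)^{t},
\]
where $t=0$ in the dense case, and otherwise $t$ is given by the following table.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{l|c|c}
&\text{sparse}&\text{critical}\\\hline
\kappa<1&0&\big(1-\frac{2-\rho}q\big)_+\\
\kappa=1&\rho\big(2-\frac1q\big)&\rho\big(2-\frac1q\big)+\big(1-\frac pq\big)_+\\
\kappa>1,\text{ with }\nu<\frac12\text{ or }s\ge\frac1p&\rho&\rho+\big(1-\frac pq\big)_+\\
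\nu\ge\frac12\text{ and }s<\frac1p&0&\rho+\big(1-\frac pq\big)_+
\end{array}
\]

\begin{theo}\label{th:upper}
Suppose that Assumption \ref{ass:os} holds and that $\Gamma\ge\Gamma_0$. For all $1\le p,q\le\infty$, $s>(1/p-1/2)_+$ and $A>0$, the estimator \eqref{eq:est} satisfies
\[
\sup_{f\in D^s_{p,q}(A)}\EE\|\hat f_n-f\|^2=O(\Psi_n).
\]
\end{theo}

The estimator does not depend on $s,p,q,A$, and it uses the data only modulo $1$. The lower bound applies to all estimators based on the real observations, under a regularity condition on the error.

\begin{ass}\label{ass:low}
There are $c,C>0$ and an integer $r>\nu$ such that:
\begin{enumerate}
\item[(i)] $|\EE e^{iu\epsilon}|\le C(1+|u|)^{-\nu}$ for $u\in\RR$;
\item[(ii)] $\PP(|\epsilon|\le x)\ge cx^\nu$ for $0<x\le1$;
\item[(iii)] on $\RR\setminus\{0\}$ the law of $\epsilon$ has a density $h$ of class $C^r$, and
\[
h(x)+|h^{(r)}(x)|\le C\min(|x|,1)^{\nu-1-r}\,\PP(|\epsilon-x|\le1/4),\qquad x\ne0 .
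\]
\end{enumerate}
\end{ass}

Both assumptions hold for $\epsilon=0$, for the Laplace law ($\nu=2$), and for the Gamma law with any shape $\nu>0$.

\begin{theo}\label{th:lower}
Under Assumptions \ref{ass:os} and \ref{ass:low}, for the same range of parameters,
\[
\liminf_{n\to\infty}\ \Psi_n^{-1}\inf_{\hat f}\sup_{f\in D^s_{p,q}(A)}\EE\|\hat f-f\|^2>0,
\]
where the infimum is over all estimators based on $Y_1,\dots,Y_{3n}$.
\end{theo}

\subsection{The case of direct density estimation}

For $\nu=0$, only the dense case and the first line of the table occur. The critical line is $2s^*(s+1)=s$. Unbounded densities in this setting are studied in \cite{Birge,Sart}, and we claim no novelty for the power of $n$.

\subsection{The case of density deconvolution}

The dense case and the third line of the table agree with the white noise rates of \cite{JP}. In particular, the logarithm that appears in the dense case in \cite{Bigot,LW} is not needed for the present classes and loss. In the critical case with $q>p$, the bound stated in Theorem 4.2 of \cite{Bigot} has to be multiplied by $(\log n)^{1-p/q}$; the geometric sum in its proof has ratio one there.

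The first two lines occur only for $\nu<1/2$, and we know of no earlier result of this kind for $\nu>0$. For example, take Gamma errors with $\nu=1/4$, and $p=1$. The minimax rate is $n^{-(2s-1)/(s+1/4)}$ for $1/2<s<3/4$, which is polynomially slower than in white noise. At $s=3/4$ it is $n^{-1/2}(\log n)^{2-3/(2q)}$.

In the last line, the sparse rate is faster than in white noise. For Laplace errors and $p=1$, the minimax rate is
\[
n^{-\frac{2s-1}{2s+3}}\ \text{ if }\tfrac12<s<1,\qquad
\Big(\frac{\log n}{n}\Big)^{\frac{2s-1}{2s+3}}\ \text{ if }1\le s<\tfrac52,\qquad
n^{-\frac{2s}{2s+5}}\ \text{ if }s>\tfrac52 .
\]
This does not conflict with the logarithmic lower bound of \cite{LW17} for unbounded functions. The class considered there only requires the convolution of $f$ and $h$ to be a density, so $f$ may change sign.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}
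\setcounter{equation}{0}

The letters $c,C$ denote positive constants that vary between occurrences. In statements about $D^s_{p,q}(A)$ they may depend on $s,p,q,A$, and $n$ is large. The lower bounds imposed on $\Gamma$ depend only on $\nu,C_{\min},C_{\max}$, and $\Gamma_0$ is the largest of them. We write $N=2^j$ for the current level, and
\[
\gamma=4\nu+3,\qquad \bar Q_j=Q_j+L,\qquad \lambda_{j,k}=V_{j,k}/\omega_j,\qquad \mu_j=(\omega_j\bar Q_j/N)^{1/2}.
\]
Note that $n/N\le Q_j\le n$ and $\sum_{j\le J}\eta_j^2\le Cn^{\gamma-1}$.

\subsection{Technical lemmas}

\begin{lemma}\label{lem:norm}
If $w$ is a real trigonometric polynomial of degree at most $2N$, then
\[
n\EE w(Y)^2\le27NQ_j\|w\|^2,\qquad \|\tilde w\|_\infty\le\eta_j\|w\|,\qquad n\EE\tilde w(Y)^2\le\eta_j^2Q_j\|w\|^2 .
\]
Moreover $\sum_k\tilde\psi_{j,k}^2\le\eta_j^2$, $\|\tilde\psi_{j,k}\|^2\le\eta_j^2/N$, $\lambda_{j,k}\le Q_j$ and $\sum_k\lambda_{j,k}\le n$.
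\end{lemma}

\begin{proof}
On $I=I_{j,k}$ we have $\sup_Iw^2\le N\int_Iw^2+2\int_I|ww'|$. Summing over $k$ and using $\|w'\|\le4\pi N\|w\|$ gives the first bound, since $1+8\pi<27$. By Parseval's identity, $\|\tilde w\|^2\le\eta_j^2\|w\|^2/(27N)$. The second bound follows by Cauchy--Schwarz over the $4N+1$ frequencies, and the third follows from the first. Taking the supremum of the second bound over unit vectors $w$ in the span of the $\psi_{j,k}$ gives $\sum_k\tilde\psi_{j,k}^2\le\eta_j^2$. The other claims are immediate.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $Z=\xi_{j,k}/\sqrt{\omega_j}$ and $\lambda=\lambda_{j,k}$. For $x>0$,
\begin{equation}\label{eq:bennett}
\PP\big(|Z|>C(\sqrt{\lambda x}+x)\big)\le2e^{-x},\qquad \PP(|Z|\ge x)\le2\big(e\lambda/(2x)\big)^{x/2}.
\end{equation}
For $R\ge2$ and $x\ge2R$,
\begin{equation}\label{eq:poly}
\PP(|Z|\ge x)\le C_R(\lambda/x^2)^R,\qquad \EE(Z^2-x^2)_+\le C_Rx^2(\lambda/x^2)^R .
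\end{equation}
There are a constant $C_1=C_1(\nu)$ and an event $\Omega$, determined by the third subsample, with $\PP(\Omega^c)\le Cn^{-\gamma-2}$, on which all the ratios $\hat Q_j/\bar Q_j$ and $(\hat V_{j,k}+L\omega_j)/(V_{j,k}+L\omega_j)$, $j\le J$, lie in $[1/C_1,C_1]$.
\end{lemma}

\begin{proof}
$Z$ is a sum of independent centred variables bounded by $2$, with total variance at most $\lambda$. So \eqref{eq:bennett} follows from the inequalities of Bernstein and Bennett \cite{BLM}. The first bound in \eqref{eq:poly} follows from Bennett's bound if $\lambda\le1$, and from Rosenthal's inequality $\EE|Z|^{2R}\le C_R(\lambda^R+\lambda)$ if $\lambda>1$. The second follows by integration.

The cell counts and the variables $\hat V_{j,k}/\omega_j$ are sums $T$ of independent variables in $[0,1]$. By Bernstein's inequality, $|T-\EE T|\le\EE T/2+Cx$ with probability at least $1-2e^{-x}$. Take $x=(\gamma+4)L$ and a union bound over the at most $4n^2$ sums.
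\end{proof}

\begin{lemma}\label{lem:sym}
For a fixed set $\cA$, let $W_j(\cA)=\max_m\big(\|\xi_j\|_{m,\cA}-13\|\zeta_j\|_{m,\cA}\big)_+$. Then, for $x\ge1$,
\[
\PP\Big(W_j(\cA)>C\sqrt{\omega_j}\big(\sqrt{Q_jx}+x\big)\Big)\le8e^{-x},
\qquad\text{and}\qquad \EE W_j(\cA)^2\le C\omega_j(Q_j+1).
\]
\end{lemma}

\begin{proof}
We use the following form of Talagrand's inequality \cite[Theorem 4]{Massart}. Let $T$ be the supremum of $|\sum_i(\phi(\mathsf X_i)-\EE\phi(\mathsf X_i))|$ over a countable class, with independent $\mathsf X_i$, $|\phi|\le b$ and $\sum_i\operatorname{Var}\phi(\mathsf X_i)\le v$. Then $|T-\EE T|\le\EE T/2+C(\sqrt{vx}+bx)$ with probability at least $1-2e^{-x}$.

Both $T_m=\|\xi_j\|_{m,\cA}$ and $T'_m=\|\zeta_j\|_{m,\cA}$ are such suprema, over a dense set of unit vectors with at most $m$ nonzero entries. For $T'_m$ the $\mathsf X_i$ are pairs of observations. By Lemma \ref{lem:norm}, the deviation term is at most $\pi(x)=C\sqrt{\omega_j}(\sqrt{Q_jx}+x)$. By Jensen's inequality, $\EE T_m\le E_m:=\EE T'_m$. All these quantities are nondecreasing in $m$.

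Apply the inequality to the largest $m$ with $E_m\le4\pi(x)$. Outside an event of probability $2e^{-x}$, we get $T_m\le7\pi(x)$ for all such $m$. For $i\ge1$, consider next the $m$ with $2^{i+1}\pi(x)<E_m\le2^{i+2}\pi(x)$. Apply the inequality with $2^{i-1}x$ in place of $x$, to $T_m$ for the largest of them and to $T'_m$ for the smallest. Since $\pi(2^{i-1}x)\le2^{i-1}\pi(x)$, all these $m$ satisfy
\[
T_m\le13\cdot2^{i-1}\pi(x),\qquad T'_m\ge2^{i-1}\pi(x),
\]
outside an event of probability $4\exp(-2^{i-1}x)$. The exceptional probabilities add up to at most $8e^{-x}$. The moment bound follows by integration.
\end{proof}

\begin{lemma}\label{lem:mass}
Let $\nu\ge1/2$. For all $k,d$ and $x\ge1$,
\[
|\beta_{j,k}|\le C\sqrt N\,M_{j,k,d},\qquad
\PP\big(|\hat M_{j,k,d}-M_{j,k,d}|\ge x\mu_j\big)\le2e^{-c_0dx},
\]
where $c_0>0$ depends only on $\nu,C_{\min},C_{\max}$.
\end{lemma}

\begin{proof}
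We have $\varphi(x)\ge\pi^{-2}(1+|x|)^{-2}$. Hence $|\psi_{j,k}|\le C\sqrt N\varphi_l(\cdot-k/N)$ for all $l\le j$, and the first claim follows because $f\ge0$.

The Fourier coefficients of $\varphi_l$ are bounded by $2^{1-l}$ and vanish for $|\ell|\ge2^l$. So those of $\Phi=\Phi_{j,k,d}$ are bounded by $4d^{-1}\min(2^{d-j},|\ell|^{-1})$. Since $2\nu-1\ge0$,
\[
\|\tilde\Phi\|^2\le\frac{CN^{2\nu-1}}{d^2}\sum_{|\ell|<N}(1+|\ell|)\min(2^{d-j},|\ell|^{-1})^2\le\frac{CN^{2\nu-1}}d,
\qquad
\|\tilde\Phi\|_\infty\le\frac Cd\sum_{l\le j}2^{l\nu}\le\frac{CN^\nu}d .
\]
Now $(n\mu_j)^2\asymp N^{2\nu}\bar Q_j$. By Lemma \ref{lem:norm}, $n\EE\tilde\Phi(Y)^2\le C(n\mu_j)^2/d$, and also $\|\tilde\Phi\|_\infty\le Cn\mu_j/d$. Bernstein's inequality gives the second claim.
\end{proof}

We turn to Besov balls. Since $D^s_{p,q}(A)\subset D^s_{2,q}(A)$ for $p>2$, with the same rate $\Psi_n$, we assume $p\le2$ in all upper bounds. Put
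\[
a_j=N^{s^*}\|\beta_j\|_p,\qquad u_j=nN^{-\kappa},\qquad
L_*=\begin{cases}L^{1-1/q}&\text{if }\kappa=1,\\1&\text{otherwise.}\end{cases}
\]
Then $\|a\|_q\le A$ and $N^{-2s^*}\asymp\omega_ju_j^2$. We shall use the following consequence of Jensen's inequality. If $w_k\ge0$, $\int w_k\le b$ and $\sum_kw_k\le bN$, then
\begin{equation}\label{eq:schur}
\Big\|\Big(\int w_k\phi\Big)_k\Big\|_R\le bN^{1/R}\|\phi\|_{L^R},\qquad R\ge1 .
\end{equation}

\begin{lemma}\label{lem:besov}
Let $f\in D^s_{p,q}(A)$ and $j\le J$.
\begin{enumerate}
\item[(i)] $Q_j\le Cu_j$ if $\kappa<1$, and $Q_j\le CL_*n/N$ if $\kappa\ge1$.
\item[(ii)] If $\kappa<1$ and $R=2/(1-\kappa)$, then $\|\lambda_j\|_R\le Cu_j$.
\item[(iii)] Let $1/2<\bar\kappa<1$ and $\bar\kappa\le\kappa$. There is a sequence $(b_l)$ with $\|b\|_q\le C$ such that, for $0\le l\le j$ and $m=2^{j-l}$,
\[
\cE_j(m,\Lambda_j)\le C\omega_j\big(m+n(m/N)^{\bar\kappa}b_l\big).
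\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f^{(l)}=\sum_k\beta_{l,k}\psi_{l,k}$, and let $g^{(l)}$ be its convolution with $h$. The density of $Y\bmod1$ is $g=1+\sum_lg^{(l)}$. Write $g^{\le l}=1+\sum_{i\le l}g^{(i)}$ and $g^{>l}=g-g^{\le l}$, and similarly for $f$. Parseval's identity and Nikolskii's inequality give, for $2\le R\le\infty$,
\begin{equation}\label{eq:nik}
\|f^{(l)}\|_{L^R}\le Ca_l2^{l(1/2-s^*-1/R)},\qquad \|g^{(l)}\|_{L^R}\le Ca_l2^{l(1-\kappa-1/R)} .
\end{equation}
Claim (i) follows from $Q_j\le nN^{-1}\|g^{\le j}\|_\infty+nN^{-1/2}\|g^{>j}\|$, with H\"older's inequality when $\kappa=1$.

We have $\lambda_{j,k}=\int w_kg$ with $w_k=n\tilde\psi_{j,k}^2/\eta_j^2$. By Lemma \ref{lem:norm}, \eqref{eq:schur} applies with $b=n/N$. Since $w_k$ has degree at most $8N/3$, we may replace $g$ by $g^{\le j+3}$. This gives (ii).

For (iii), let $R=2/(1-\bar\kappa)$, $\varsigma=\min(1/R,\bar\kappa-1/2)$ and $b_l=C(2^{-\varsigma l}+\sum_ia_i2^{-\varsigma|i-l|})$. Then $\|b\|_q\le C$, and by \eqref{eq:nik},
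\[
\|g^{\le l}\|_{L^R}\le b_l2^{l(1-\bar\kappa-1/R)},\qquad \|g^{>l}\|\le b_l2^{l(1/2-\bar\kappa)} .
\]
Put $\lambda'_k=\int w_k|g^{\le l}|$, $\lambda''_k=\int w_k|g^{>l}|$ and $y=nN^{-1}2^{l(1-\bar\kappa)}b_l$. By \eqref{eq:schur}, $\|\lambda'\|_R\le m^{1/R}y$ and $\|\lambda''\|\le m^{1/2}y$. Take $x^2=y+4R^2$. Apply \eqref{eq:poly} with exponent $R$ if $\lambda'_k\ge\lambda''_k$, and with exponent $2$ otherwise. This gives
\[
\frac{\cE_j(m,\Lambda_j)}{\omega_j}\le mx^2+\sum_k\EE\Big(\frac{\xi_{j,k}^2}{\omega_j}-x^2\Big)_+
\le mx^2+Cx^2\sum_k\Big[\Big(\frac{\lambda'_k}{x^2}\Big)^R+\Big(\frac{\lambda''_k}{x^2}\Big)^2\Big]\le Cmx^2 .
\]
Since $my=n(m/N)^{\bar\kappa}b_l$, this is (iii).
\end{proof}

\begin{lemma}\label{lem:size}
Let $\alpha=1-\kappa$ if $\nu<1/2$, and $\alpha=1/2-s^*$ if $\nu\ge1/2$. Put $v_j=N^\alpha/H_j$. For $f\in D^s_{p,q}(A)$ and $j\le J$,
\[
\EE|\cA_j|\le Cn^{-\gamma}\quad\text{if }\alpha\le0,\qquad
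\EE|\cA_j|\le C\big(v_j^{2/\alpha}+n^{-\gamma}\big)\quad\text{if }\alpha>0 .
\]
The first bound also holds, uniformly, for all densities with $\|f\|_\infty\le L$.
\end{lemma}

\begin{proof}
We may assume that $n$ is large and that $H_j\ge L^3$. The event $\Omega^c$ contributes at most $Cn^{-\gamma}$. Write $\theta_k=\beta_{j,k}/\sqrt{\omega_j}$. For $\nu\ge1/2$ and $\Gamma\ge2\sqrt{C_1}$, Lemma \ref{lem:mass} gives
\begin{equation}\label{eq:pass}
\PP(\{k\in\cA_j\}\cap\Omega)\le2e^{-c_1K_jd}\quad\text{whenever }M_{j,k,d}\le\mu_j,
\qquad c_1=\frac{c_0}{2\sqrt{C_1}} .
\end{equation}
In that case we also have $N\mu_j\ge cH_j$, because $Q_j\ge n/N$.

\emph{Step 1.} Call the level quiet if, for all $k$ and $d$,
\[
|\theta_k|+\lambda_{j,k}\le H_j^{-1/2}\quad(\nu<1/2),\qquad
M_{j,k,d}\le2^dH_j^{-1/2}\mu_j\quad(\nu\ge1/2).
\]
In the first case, \eqref{eq:bennett} with $x=K_j/2$ gives $\PP(k\in\cA_j)\le2H_j^{-K_j/8}\le2n^{-\Gamma/8}$. In the second, apply \eqref{eq:pass} with $d=\min(j+1,\lfloor\frac12\log_2H_j\rfloor)$. Since $H_j\le N^{\nu+1/2}$, we have $d\ge c\log H_j$, and the bound is at most $2n^{-cc_1\Gamma}$ with $c=c(\nu)$. As $N\le n^2$, a quiet level has $\EE|\cA_j|\le Cn^{-\gamma}$ once $\Gamma$ is large.

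\emph{Step 2.} Suppose that $\alpha\le0$ or $\|f\|_\infty\le L$. If $\nu<1/2$, then $|\theta_k|+\lambda_{j,k}\le CLn/N=CL/H_j$. If $\nu\ge1/2$, then $\int\varphi_l(\cdot-k/N)f\le CL2^{-l}$. When $\alpha\le0$ this follows from \eqref{eq:nik}, because $f$ can be replaced by $f^{\le l+2}$ in the integral. Hence $M_{j,k,d}\le C2^d\mu_jL/H_j$. Since $H_j\ge L^3$, the level is quiet in both cases.

\emph{Step 3.} Let $\alpha>0$ and $R=2/\alpha>4$. We claim that
\begin{equation}\label{eq:lR}
\|\theta\|_R+\|\lambda_j\|_R\le Cv_j\quad(\nu<1/2),\qquad
\|(M_{j,k,d})_k\|_R\le C2^dv_j\mu_j\quad(\nu\ge1/2).
\end{equation}
In the first case $v_j=u_j$, and the claim follows from $\|\theta\|_p\le Cu_j$ and Lemma \ref{lem:besov}(ii). In the second, the functions $\varphi_l(\cdot-k/N)$, $l\le j$, have integral $2^{1-l}$, and their sum over $k$ is $2^{1-l}N$. By \eqref{eq:schur} and \eqref{eq:nik},
\[
\Big\|\Big(\int\varphi_l(\cdot-k/N)f^{\le l+2}\Big)_k\Big\|_R\le CN^{1/R}2^{l(\alpha-1-1/R)}\le C2^{j-l}N^{\alpha-1}\le C2^{j-l}v_j\mu_j .
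\]
Averaging over $l$ proves \eqref{eq:lR}.

If $H_j\ge n^{5\alpha}$, then $v_j\le n^{2\alpha}/H_j\le H_j^{-3/5}$, and the level is quiet. Otherwise $K_j\ge\Gamma R/10$. For $\nu<1/2$ and $\Gamma\ge40$, \eqref{eq:poly} then gives $\PP(k\in\cA_j)\le|\theta_k|^R+C\lambda_{j,k}^R$, and we sum over $k$.

For $\nu\ge1/2$, take $\Gamma$ with $c_1\Gamma\ge20$, so that $e^{-c_1K_j}\le2^{-2R}$. Let $d(k)$ be the largest $d$ with $M_{j,k,d}\le\mu_j$, and $d(k)=0$ if there is none. For $d\le j$, \eqref{eq:lR} shows that at most $C2^{dR}v_j^R$ indices have $d(k)=d$. By \eqref{eq:pass},
\[
\EE\big(|\cA_j|\mathbf 1_\Omega\big)\le Cv_j^R\sum_{d\ge0}2^{-dR}+2Ne^{-c_1\Gamma(j+1)} .
\]
Since $H_j\ge1$ forces $N\ge n^{1/(2\nu+1)}$, the last term is $O(n^{-\gamma})$ once $\Gamma$ is large.
\end{proof}

\subsection{Proof of Theorem \ref{th:oracle} and Corollary \ref{cor}}

We start with a deterministic bound of a standard type in model selection. The index $j$ is omitted.

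\begin{prop}\label{prop}
Suppose that $\|\xi_S\|^2\le\pen(S)/4+\Delta$ for all $S$. Then, for all $S$,
\[
\|\xi_{\hat S}\|^2+\|\beta_{\hat S^c}\|^2\le7\big(\|\beta_{S^c}\|^2+\pen(S)+\Delta\big).
\]
\end{prop}

\begin{proof}
By the definition of $\hat S$,
\[
\|\hat\beta_{S\setminus\hat S}\|^2+\pen(\hat S)\le\|\hat\beta_{\hat S\setminus S}\|^2+\pen(S)\le2\|\beta_{S^c}\|^2+2\|\xi_{\hat S}\|^2+\pen(S).
\]
Hence $\|\hat\beta_{S\setminus\hat S}\|^2+\pen(\hat S)/2\le2\|\beta_{S^c}\|^2+\pen(S)+2\Delta$. Combine this with
$\|\beta_{\hat S^c}\|^2\le\|\beta_{S^c}\|^2+2\|\hat\beta_{S\setminus\hat S}\|^2+2\|\xi_S\|^2$,
and use the hypothesis for $S$ and for $\hat S$.
\end{proof}

By \eqref{eq:bennett} and Lemma \ref{lem:sym}, there are $C_2=C_2(\nu)$ and an event $\Omega'$ with $\PP(\Omega'^c)\le Cn^{-\gamma}$ on which, for all $j\le J$ and all $k$,
\[
\xi_{j,k}^2\le C_2L(V_{j,k}+L\omega_j),\qquad W_j(\Lambda_j)^2\le C_2L\omega_j\bar Q_j .
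\]
For $S\subset\cA$ we always have $\|(\xi_j)_S\|^2\le338\|\zeta_j\|^2_{|S|,\cA}+2W_j(\cA)^2$. Let $\Gamma\ge\max(1352,8C_1C_2)$. Checking each of the three penalties in \eqref{eq:pen}, we see that the hypothesis of Proposition \ref{prop} holds on $\Omega\cap\Omega'$ with $\Delta=2W_j(\cA_j)^2$.

Condition on the third subsample, which fixes $\cA_j$ and $\Omega$. By Lemma \ref{lem:sym}, the conditional mean of $\Delta$ is at most $C\omega_j(Q_j+1)$, and it is zero if $\cA_j=\emptyset$. Also $\EE\|\zeta_j\|^2_{m,\cA}\le4\cE_j(m,\cA)$. Take for $S$ the set attaining $U_j$, $R_j(\Lambda_j)$ or $R_j(\cA_j)$, and bound $\pen_j(S)$ by the corresponding term of \eqref{eq:pen}. On $\Omega$, the estimated quantities are comparable to the true ones. Taking expectations gives the two sums over $j\le J$ in \eqref{eq:oracle}.

Finally, $\|\hat\beta_j\|$ and $\|\beta_j\|$ are at most $\eta_j$ by Lemma \ref{lem:norm}. So the complement of $\Omega\cap\Omega'$ contributes at most $Cn^{-\gamma}\sum_{j\le J}\eta_j^2\le C/n$. This proves the theorem.

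In the setting of the corollary, the last sum in \eqref{eq:oracle} is zero, or at most $C/n$ by Lemma \ref{lem:size}. It remains to use $V_{j,k}=\sigma_{j,k}^2+\beta_{j,k}^2/n$ for $j\le j_1$, and $U_j\le\|\beta_j\|^2$ for $j>j_1$. \qed

\subsection{Proof of Theorem \ref{th:upper}}

Let $r_j$ be the minimum at level $j$ in \eqref{eq:oracle}. Put
\[
N_D=n^{1/(2s+2\nu+1)},\qquad N_S=n^{1/\max(2s^*+2\nu,\kappa)},\qquad\text{so that}\quad N_D<N_S\le n^2 .
\]
Since $r_j\le\|\beta_j\|^2\le A^2N^{-2s^*}$, the levels with $N>N_S$, including those above $J$, contribute $O(n^{-\rho_S})$. Also $R_j(\Lambda_j)\le n\omega_j$ by Lemma \ref{lem:norm}, so
\begin{equation}\label{eq:low}
\sum_{N\le N_D}R_j(\Lambda_j)=O(n^{-\rho_D}).
\end{equation}
If $S$ indexes the $m$ largest $|\beta_{j,k}|$, then every other coefficient is at most $m^{-1/p}\|\beta_j\|_p$. Therefore
\begin{equation}\label{eq:stechkin}
\sum_{k\notin S}\beta_{j,k}^2\le a_j^2m^{-2\delta}N^{-2s^*}.
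\end{equation}

\paragraph{The last sum in \eqref{eq:oracle}.}
If $\alpha\le0$, it is $O(1/n)$ by Lemma \ref{lem:size}. If $\alpha>0$, that lemma gives $\PP(\cA_j\ne\emptyset)\le C\min(1,v_j^4)+Cn^{-\gamma}$. Put $x=N/N_S$ and use Lemma \ref{lem:besov}(i).

For $\nu<1/2$ we have $v_j=x^{-\kappa}$ and $\omega_j(Q_j+1)\le Cn^{-\rho_S}x^{2\nu+1}(1+x^{-\kappa})$, with $\kappa<2\nu+1<4\kappa$. For $\nu\ge1/2$ we have $v_j=x^{-(s^*+\nu)}$ and $\omega_j(Q_j+1)\le Cn^{-\rho_S}x^{2\nu}(1+x)$, with $2\nu+1<4(s^*+\nu)$. In both cases the terms decay geometrically on each side of $x=1$, and the sum is $O(n^{-\rho_S})$.

It remains to bound $\sum_{N\le N_S}r_j$.

\paragraph{Case 1: $\kappa<1$.}
Here $N_S=n^{1/\kappa}$, and $u_j\ge1$ for $N\le N_S$. The sequence $\omega_ju_j$ grows geometrically and is of order $n^{-\rho_S}$ at $N_S$. Let $N_1=\sqrt{nN_S}$. For $N\le N_1$ we use the second term of the minimum, and
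\[
\sum_{N\le N_1}L\omega_j\bar Q_j\le CL^2\sum_{N\le N_1}\omega_ju_j=o(n^{-\rho_S}).
\]
For $N_1<N\le N_S$ we use the third term. Here $H_j$ exceeds a fixed power of $n$, so $K_j\le C$. If $k\notin\cA_j$, then $\beta_{j,k}^2\le2K_j^2\omega_j+2(\hat\beta''_{j,k}-\beta_{j,k})^2$. For a fixed $S$ of size $m$, the choice $S\cap\cA_j$ thus gives
\[
\EE R_j(\cA_j)\le\sum_{k\notin S}\beta_{j,k}^2+Cm\omega_j+3\cE_j(m,\Lambda_j).
\]
Now use \eqref{eq:low}, \eqref{eq:stechkin} and Lemma \ref{lem:besov}(iii) with $\bar\kappa=\kappa$. We are left with
\begin{equation}\label{eq:case1}
\sum_{N_D<N\le N_S}\omega_j\Big(a_j^2u_j^2m_j^{-2\delta}+m_j+u_jm_j^\kappa b_{l(j)}\Big),\qquad m_j=2^{j-l(j)},
\end{equation}
where the integers $l(j)\in[0,j]$ are ours to choose.

Put $c_j=A^{-1}\sup_{i\ge j}2^{-\kappa(i-j)}a_i$. Then $a_j/A\le c_j\le1$, $\|c\|_q\le C$, and $c_ju_j$ is nonincreasing. Let $m_j\ge1$ be the smallest power of two that is at least $(c_ju_j)^{1/(2\delta+\kappa)}$. Since $N>N_D$ means $u_j<N^{2\delta+\kappa}$, we have $m_j\le N$. Since $m_j$ is nonincreasing, $l(j)$ is strictly increasing.

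Let $\vartheta=\kappa/(2\delta+\kappa)$. As $1/(2\delta+\kappa)\le1+\vartheta$, the bracket in \eqref{eq:case1} is at most $Cu_j+Cu_j^{1+\vartheta}(c_j+b_{l(j)})^{1+\vartheta}$. The first part contributes $O(n^{-\rho_S})$. For the second,
\begin{equation}\label{eq:w}
\omega_ju_j^{1+\vartheta}\asymp n^{\vartheta-1}N^{2\nu+1-\kappa(1+\vartheta)} .
\end{equation}
The right side equals $n^{-\rho_D}$ at $N=N_D$ and $n^{-\rho_S}$ at $N=N_S$. If $\rho_D\ne\rho_S$, the sum is geometric and is $O(n^{-\rho})$. If $\rho_D=\rho_S$, the right side does not depend on $N$, and $\rho=1-\vartheta$. H\"older's inequality over the $O(L)$ levels then gives
\[
\sum_j(c_j+b_{l(j)})^{2-\rho}\le CL^{(1-(2-\rho)/q)_+}.
\]
This settles Case 1.

\medskip
For $\kappa\ge1$ we have $N_S\le n$. The problem is dense, critical or sparse according to whether
\[
\varpi:=2\nu-p(\nu+s^*)=p(2\nu\delta-s^*)
\]
is negative, zero or positive.

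\paragraph{Case 2: $\kappa\ge1$, dense.}
We use the second term of the minimum. By Lemma \ref{lem:besov}(i), $\sum_{N\le N_S}L\omega_j\bar Q_j\le CL^3n^{-\rho_S}=o(n^{-\rho_D})$. Choose $y>2\nu$ with $y\delta<s^*$, and then $\bar\kappa\in(1/2,1)$ with $(1+y)\bar\kappa>2\nu+1$. For $N_D<N\le N_S$, put $x=N/N_D$. If $N_Dx^{-y}\ge1$, keep the $m$ largest coefficients, where $m$ is the largest power of two not exceeding $N_Dx^{-y}$. Otherwise keep none. Note that $m\le n(m/N)^{\bar\kappa}$, because $m\le N\le n$. By \eqref{eq:stechkin} and Lemma \ref{lem:besov}(iii),
\[
R_j(\Lambda_j)\le Cn^{-\rho_D}\big(x^{2y\delta-2s^*}+x^{2\nu+1-(1+y)\bar\kappa}\big).
\]
Both exponents are negative. With \eqref{eq:low}, the total is $O(n^{-\rho_D})$.

\paragraph{Case 3: $\kappa\ge1$, sparse or critical.}
Put $z=(L_*L/n)^{1/2}$ and $N_z=z^{-1/(s^*+\nu)}\le n/L$. The levels with $N>N_z$ contribute $O(z^{2\rho})$. For $N\le N_z$ we have $LV_{j,k}+L^2\omega_j\le Cz^2N^{2\nu}$. Hence
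\begin{equation}\label{eq:case3}
U_j\le C(zN^\nu)^{2-p}\|\beta_j\|_p^p=Cz^{2\rho}(N/N_z)^{\varpi}a_j^p .
\end{equation}
The sum is $O(z^{2\rho})$ if $\varpi>0$, and $O(z^{2\rho}L^{(1-p/q)_+})$ if $\varpi=0$. This is $O(\Psi_n)$ except in the following case.

\paragraph{Case 4: $\nu\ge1/2$, $s^*<1/2$, sparse.}
Here $N_S$ exceeds $n^{1/(2\nu+1)}$ by a power of $n$. Let $N_1$ be the geometric mean of these two numbers. By \eqref{eq:case3}, the levels with $N\le N_1$ contribute $o(n^{-\rho})$.

Let $N_1<N\le N_S$ and $\tau=N^\nu/\sqrt n$. Then $H_j$ exceeds a fixed power of $n$, and
\[
K_j\le C,\qquad \bar Q_j\asymp n/N,\qquad \sqrt N\mu_j\asymp\tau,\qquad \|\beta_j\|_p\le A\tau v_j,\qquad v_j=(N_S/N)^{s^*+\nu}.
\]
Let $S=\{k:|\beta_{j,k}|>T\tau\}$ for a large constant $T$. Then $|S|\le Cv_j^p$ and $\sum_{k\notin S}\beta_{j,k}^2\le C\tau^2v_j^p$.

For $k\in S$, Lemma \ref{lem:mass} gives $M_{j,k,d}\ge c\mu_j|\beta_{j,k}|/\tau$ for every $d$. If $T$ is large, this is at least $2\mu_j$, and on $\Omega$ it is at least twice the threshold defining $\cA_j$. The same lemma then gives
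\[
\beta_{j,k}^2\,\PP(\{k\notin\cA_j\}\cap\Omega)\le2\beta_{j,k}^2\sum_{d\ge1}e^{-cd|\beta_{j,k}|/\tau}\le C\tau^2 .
\]
By \eqref{eq:bennett}, $\PP(|\xi_{j,k}|>C\tau x)\le2e^{-x}$ for $x\ge1$. A union bound yields $\cE_j(m,\cA)\le Cm\tau^2\log^2(e+|\cA|)$. The function $\log^2(e+\cdot)$ is concave, so Lemma \ref{lem:size} gives $\EE\log^2(e+|\cA_j|)\le C\log^2(e+v_j)$. With the choice $S\cap\cA_j$ we obtain
\[
\EE R_j(\cA_j)\le C\tau^2v_j^p\log^2(e+v_j)+Cn^{-\gamma}
\le Cn^{-\rho}(N/N_S)^{\varpi}\log^2(eN_S/N)+Cn^{-\gamma}.
\]
Since $\varpi>0$, the sum over $j$ is $O(n^{-\rho})$. \qed

\subsection{Proof of Theorem \ref{th:lower}}

In this section, functions are extended by zero outside $[0,1]$ and convolutions are on $\RR$. Fix $\chi\in C_c^\infty(0,1)$ with $\|\chi\|=1$ and vanishing moments of orders $0,\dots,r-1$. Fix $\bar\chi\in C_c^\infty(0,1)$ with $\bar\chi\ge|\chi|$. For $w\in C^\infty_c(\RR)$, write $w_{j,k}=2^{j/2}w(2^j\cdot-k)$.

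We use the standard bound for smooth atoms \cite{FJ}, together with the wavelet characterization of Besov norms \cite{Meyer}. For $s>0$ and $p,q\ge1$, a finite sum with terms supported in $[1/8,7/8]$ satisfies
\begin{equation}\label{eq:atoms}
\Big|\sum\theta_{j,k}w_{j,k}\Big|_{s,p,q}\le C\big\|\big(2^{j(s+1/2-1/p)}\|\theta_j\|_p\big)_j\big\|_q .
\end{equation}
No moment condition on $w$ is needed.

Given a function $B\ge0$, put $f_*=\frac12\mathbf 1_{[0,1]}+B$ and $\mathcal I(w)=\int(h*w)^2/(h*f_*)$. Let $G=h*\mathbf 1_{[0,1]}$. Then $G\le1$, $\int G=1$ and $h*f_*\ge G/2$. By Assumption \ref{ass:low}(ii), $G\ge c$ on $[1/4,3/4]$.

\begin{lemma}\label{lem:info}
There is $e_0\in(0,1/2]$ with the following property. Let $I_{j,k}\subset[3/8,5/8]$. Suppose that $h*f_*\ge H$ within distance $\varrho$ of $I_{j,k}$, where $N^{-e_0}\le\varrho\le1$ and $0<H\le N^{e_0}$. Then $\mathcal I(\chi_{j,k})\le CN^{-2\nu}/H$. If $\nu<1/2$, the same holds for $\bar\chi_{j,k}$. Moreover $\|h*\chi_{j,k}\|_{L^1}\le CN^{-\nu-1/2}$.
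\end{lemma}

\begin{proof}
Let $(w,r')$ be $(\chi,r)$, or $(\bar\chi,0)$ if $\nu<1/2$. In both cases $1+2r'>2\nu$, so the Fourier transform $\hat w$ satisfies $\int|u|^{-2\nu}|\hat w(u)|^2du<\infty$. By Assumption \ref{ass:low}(i), $\|h*w_{j,k}\|^2\le CN^{-2\nu}$. The points within distance $\varrho$ of $I_{j,k}$ thus contribute at most $CN^{-2\nu}/H$ to $\mathcal I(w_{j,k})$.

Let $y$ be at distance $x>0$ from $I_{j,k}$. For $x'\in I_{j,k}$ we have $\PP(|\epsilon-y+x'|\le1/4)\le G(y)$. Taylor's formula and Assumption \ref{ass:low}(iii) give
\begin{equation}\label{eq:far}
|h*w_{j,k}(y)|\le CN^{-r'-1/2}\min(x,1)^{\nu-1-r}G(y).
\end{equation}
So the points with $x>\varrho$ contribute at most $CN^{-2r'-1}\varrho^{-2r-2}$. This is at most $CN^{-2\nu}/H$ if $e_0(2r+3)\le1+2r'-2\nu$.

For the $L^1$ bound, use Cauchy--Schwarz where $x\le1/N$, and integrate \eqref{eq:far} with $r'=r$ elsewhere.
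\end{proof}

The next lemma combines the methods of Assouad and Fano, see \cite[Chapter 2]{Tsy}.

\begin{lemma}\label{lem:fano}
Consider disjoint intervals, called blocks. Block $b$ supports functions $\Delta_{b,1},\dots,\Delta_{b,D_b}$, $D_b\ge2$, at mutual $L^2$ distance at least $d_b$. Suppose that all the functions $f_\iota=F+\sum_b\Delta_{b,\iota_b}$ are densities with $f_\iota\ge f_*$. If
\[
3n\,\mathcal I(\Delta_{b,i}-\Delta_{b,i'})\le\tfrac14\log D_b\quad\text{for all }b,i,i',
\]
then every estimator satisfies $\max_\iota\EE_\iota\|\hat f-f_\iota\|^2\ge\frac1{40}\sum_bd_b^2$. When $D_b=2$, the condition may be replaced by $3n\|h*(\Delta_{b,1}-\Delta_{b,2})\|_{L^1}\le1$.
\end{lemma}

\begin{proof}
Draw $\iota$ uniformly and condition on all its coordinates except $\iota_b$. The Kullback divergences between the $D_b$ remaining laws are at most $\frac14\log D_b$, by the $\chi^2$ bound for each observation. Any decoder of $\iota_b$ therefore errs with probability at least $1/10$. This follows from Fano's inequality if $D_b\ge3$, and from Pinsker's inequality or the total variation bound if $D_b=2$. When the minimum distance decoder on block $b$ errs, the loss on that block is at least $d_b^2/4$. Sum over $b$.
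\end{proof}

We always take $F=B+\pi_0\mathbf 1_{[0,1]}$, with a normalizing constant $\pi_0$. Within a block, all alternatives will have the same integral. Both $B$ and the alternatives carry a small constant factor $c_*$. In each construction, the total added mass is $O(c_*)$ and the alternatives are bounded below by $-Cc_*$. By \eqref{eq:atoms}, we will also have $|f_\iota|_{s,p,q}\le Cc_*$. So for small $c_*$, the $f_\iota$ belong to $D^s_{p,q}(A)$ and satisfy $f_\iota\ge f_*$.

The background $B$ is built from the following bumps. Let $\Theta\ge0$ be smooth, equal to $1$ on $[-4,4]$ and supported in $[-5,5]$. For $l\ge4$, put
\[
B_l(x)=2^{l(1/2-s^*)}\Theta\big(2^l(x-\tfrac12)\big),\qquad T_l=\big[\tfrac12+2^{-l},\tfrac12+2^{1-l}\big).
\]
The intervals $T_l$ are disjoint and $\int B_l\le C2^{-l/2}$. For $p\le2$, \eqref{eq:atoms} gives $|\sum_l\theta_lB_l|_{s,p,q}\le C\|\theta\|_q$. By Assumption \ref{ass:low}(ii),
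\begin{equation}\label{eq:back}
h*B_l\ge2^{l(1/2-s^*)}\PP(|\epsilon|\le2^{-l})\ge c2^{l(1-\kappa)}\quad\text{within distance }2^{-l}\text{ of }T_l .
\end{equation}

\paragraph{(a) The dense case.}
Take $B=0$ and $N\asymp N_D$. Each cell $I_{j,k}\subset[3/8,5/8]$ is a block, with alternatives $\pm\theta\chi_{j,k}$ and $\theta=c_*N^{-s-1/2}$. Lemma \ref{lem:info}, with $\varrho=1/8$ and $H=c$, gives $n\theta^2\mathcal I(\chi_{j,k})\le Cc_*^2$. The risk is at least $cN\theta^2\asymp n^{-\rho_D}$.

In the remaining cases $p<2$.

\paragraph{(b) The sparse case with $t=0$.}
Take $B=0$, $N\asymp N_S$ and one cell in $[3/8,5/8]$. The two alternatives are $\theta(\bar\chi_{j,k}\pm\chi_{j,k})\ge0$, with $\theta=c_*N^{-s^*}$. If $\kappa\ge1$, then $n\theta^2\mathcal I(\chi_{j,k})\le Cc_*^2$. If $\kappa<1$, then $n\theta\|h*\chi_{j,k}\|_{L^1}\le Cc_*$. The risk is at least $c\theta^2\asymp n^{-\rho_S}$.

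\paragraph{(c) The critical case with $\kappa<1$.}
Fix a small $e_*>0$. Let $\cJ$ be the set of levels with $n^{e_*}\le N/N_D\le n^{2e_*}$ if $q>2-\rho$, and a single such level otherwise. Put $a=|\cJ|^{-1/q}$. For $j\in\cJ$, let $m_j=2^{j-l(j)}$ be the smallest power of two that is at least $(au_j)^{1/(2\delta+\kappa)}$. Then $l(j)$ is strictly increasing, and
\[
2^{l(j)}\asymp a^{-1/(2\delta+\kappa)}(N/N_D)^{1+\vartheta},\qquad\text{so}\quad cn^{e_*}\le2^{l(j)}\le n^{5e_*}.
\]
Take $B=c_*a\sum_{j\in\cJ}B_{l(j)}$. Each of the $m_j$ cells of level $j$ in $T_{l(j)}$ is a block, with alternatives $\pm\theta_j\chi_{j,k}$ and $\theta_j=c_*am_j^{-1/p}N^{-s^*}$.

By \eqref{eq:back}, for small $e_*$ Lemma \ref{lem:info} applies with $\varrho=2^{-l(j)}$ and $H=cc_*a2^{l(j)(1-\kappa)}$. Moreover,
\[
n\theta_j^2N^{-2\nu}/H\asymp c_*\,au_jm_j^{-(2\delta+\kappa)}\asymp c_* .
\]
This gives the condition of Lemma \ref{lem:fano}. It also gives $N\theta_j^2\le CN^{2\nu+1}2^{l(j)}/n\to0$ for small $e_*$, so the alternatives are uniformly small. By \eqref{eq:w}, the risk is at least a constant times
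\[
\sum_{j\in\cJ}m_j\theta_j^2\asymp\sum_{j\in\cJ}\omega_j(au_j)^{1+\vartheta}\asymp n^{-\rho}|\cJ|^{1-(2-\rho)/q}\asymp\Psi_n .
\]

\medskip
In the last two cases $\kappa\ge1$, and we use $z$ and $N_z$ from Case 3. Let $l_1=\lfloor e_*\log_2n\rfloor$, where $0<e_*\le e_0/(2s+2\nu+1)$. Take
\[
B=c_*l_1^{-1/q}\sum_{l=4}^{l_1}B_l\quad\text{if }\kappa=1,\qquad B=0\quad\text{if }\kappa>1 .
\]
The bound \eqref{eq:back} holds on the whole interval $|y-1/2|\le3\cdot2^{-l}$. Hence $h*f_*\ge cc_*L_*$ within distance $2^{-l_1}$ of $T_{l_1}$. For $N\ge N_D$ and $I_{j,k}\subset T_{l_1}$, Lemma \ref{lem:info} gives
\begin{equation}\label{eq:logn}
n\,\mathcal I(c_*zN^\nu\chi_{j,k})\le Cc_*L ,
\end{equation}
and the same holds for $\bar\chi_{j,k}$ if $\nu<1/2$.

\paragraph{(d) The sparse case with $\kappa\ge1$, and $\nu<1/2$ or $s^*\ge1/2$.}
Take $N\asymp N_z$ and $\theta=c_*zN^\nu\asymp c_*N^{-s^*}$. There is one block, $T_{l_1}$, with one alternative for each of its $N2^{-l_1}\ge\sqrt N$ cells. If $s^*\ge1/2$, the alternatives are $\theta\chi_{j,k}$, which are bounded by $Cc_*$. Otherwise $\nu<1/2$, and they are $\theta\bar\chi_{j,k}\ge0$. By \eqref{eq:logn}, Lemma \ref{lem:fano} applies. The risk is at least $c\theta^2\asymp z^{2\rho}=\Psi_n$.

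\paragraph{(e) The critical case with $\kappa\ge1$.}
Here $p(s^*+\nu)=2\nu$ and $2\rho=2-p$. Fix
\[
\frac1{2s+2\nu+1}<e_1<e_2<\min\Big(\frac1{2\nu+1},\frac1{2s^*+2\nu}\Big).
\]
Let $\cJ$ be the set of levels with $n^{e_1}\le N\le n^{e_2}$ if $q>p$, and a single such level otherwise. Put
\[
a=|\cJ|^{-1/q},\qquad \theta_j=c_*zN^\nu,\qquad m_j=\big\lfloor a^p(zN^{s^*+\nu})^{-p}\big\rfloor .
\]
Then $N^{s^*}m_j^{1/p}\theta_j\le c_*a$. By the choice of $e_2$, we have $m_j\to\infty$ and $\sqrt N\theta_j\to0$, uniformly in $j\in\cJ$. By the choice of $e_1$, we have $m_j/N\le(zN^{s+\nu+1/2})^{-p}\le n^{-e_3}$ for some $e_3>0$. Take $e_*\le e_3/2$.

Split $T_{l_1}$ into $|\cJ|$ equal intervals, one for each level. In the interval assigned to $j$ we can form $m_j$ blocks, each made of at least $n^{e_3/4}$ cells of level $j$. The alternatives in a block are the functions $\theta_j\chi_{j,k}$ for its cells. By \eqref{eq:logn}, Lemma \ref{lem:fano} applies. The risk is at least a constant times
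\[
\sum_{j\in\cJ}m_j\theta_j^2\asymp z^{2-p}|\cJ|^{1-p/q}\asymp\Psi_n .
\]
Cases (a) to (e) cover the dense case and every entry of the table. \qed

\end{document}
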